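\documentclass[10pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}
\title{Wireless Caching with Placement Cost\\ under Arbitrary Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
AlHassoun, Alotaibi, El Gamal and El Gamal studied a caching network in which a placement transmission to $t$ of the $K$ users costs $\rho t^\alpha$, with $0\le\alpha\le1$. They found the best scheme with symmetric uncoded placement and XOR delivery. We compare their solution with \emph{all} schemes, including nonlinear ones, under the same assumptions of $N\ge K$ files, worst case demands and unlimited memory. In the cost limited regime, where their solution leaves part of each file uncached, we prove that it is optimal if and only if $N$ reaches an explicit threshold $N^*\le K(K+1)/2$. When $N\ge N^*$, it is optimal for every $\rho>0$ if $\alpha\le 4(K+1)/(K+2)^2$, and within a factor $1+\frac{\alpha}{1-2\alpha}e^{1-1/\alpha}$ of optimal if $0<\alpha<1/2$. For every $N\ge K$, it is within a factor $3/2$ of optimal.
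\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{aching} relieves a wireless network by moving traffic from peak to off-peak hours. In the coded caching scheme of Maddah-Ali and Niesen \cite{man}, the content stored during a \emph{placement} phase lets each transmission of the later \emph{delivery} phase serve several users. The placement traffic is itself a load on the network. A scheme that ignores it may only move the congestion to another time of day.

AlHassoun \emph{et al.} \cite{conf,source} account for this load by charging the Service Provider (SP) for each placement transmission according to its number of receivers. The main theorem of \cite{source} minimizes the delivery rate subject to the placement cost not exceeding it. That minimization is over the subfile sizes in the scheme of \cite{man}, so it leaves open what other schemes can achieve. In the classical memory constrained problem, the optimum under uncoded placement is known \cite{exact}, and coded placement can beat it (see e.g., \cite{cfl,tc,gv}). The classical lower bounds for arbitrary placement \cite{factor2,wbw} are expressed through cache sizes. They treat one multicast to $t$ users like $t$ separate transmissions, whereas the cost model distinguishes the two.

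In this work, both phases may use arbitrary functions of the library. In the cost limited regime, we determine exactly the library sizes for which the solution of \cite{source} remains optimal. For these library sizes, we also prove optimality on an explicit part of the remaining regime, and a gap that vanishes exponentially as the placement network approaches a shared medium. For any library with at least as many files as users, the gap is at most $3/2$. The proof rests on a lower bound that treats each multicast group size separately, and on a nonlinear scheme that matches this bound to first order when little is placed.

Our lower bound extends that of Yu, Maddah-Ali and Avestimehr \cite[Theorem 2]{factor2}, to which it reduces for unicast placement. Its first step and its use of Han-type inequalities come from \cite{factor2,wbw}. The new step is an inequality for overlapping caches (Claim~\ref{cl:han}). The dependence of the initial caching gain on the library size was studied for the classical problem in \cite{critical}. Our scheme borrows Behrend's sphere argument \cite{behrend}, used as in the protocol of Chandra, Furst and Lipton \cite{chandra}. Related constructions were applied to caching in \cite{rs} for a different purpose, the reduction of subpacketization.

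\section{System Model}

The SP holds $N$ independent files $W_1,\dots,W_N$, each uniform on $F$ bits. It serves the users in $\cK=\{1,\dots,K\}$, where $2\le K\le N$, and the users have unlimited memory. We write $[k]=\{1,\dots,k\}$ and $x^+=\max\{x,0\}$. Logarithms are to base two, and $\binom nk=0$ for $n<k$.

\textbf{Placement cost function:} As in \cite{source}, sending $F$ bits to a set of $t$ users during placement costs
\begin{equation}
c_t=\rho t^\alpha,\qquad \alpha\in[0,1].
\end{equation}
Thus $\alpha=0$ describes a shared medium and $\alpha=1$ describes unicast links. We allow any $\rho>0$. For $\rho=0$ the whole library can be placed for free.

\section{Problem Formulation}

\subsection{Placement Phase}
For each nonempty $S\subseteq\cK$, the SP sends the users in $S$ a fixed length message $V_S$, which is an arbitrary function of the library. We call $|S|$ its \emph{type}. User $k$ stores $Z_k=(V_S:k\in S)$. If the messages of type $t$ have total length $m_tF$, the placement cost is
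\begin{equation}
R_o=\sum_{t=1}^K c_tm_t .
\end{equation}

\subsection{Delivery Phase}
Once the requests $(D_1,\dots,D_K)$ are announced, the SP broadcasts a message $Y_p$ of $R_pF$ bits, which is an arbitrary function of the library and the requests. For every request vector, each user $k$ must recover $W_{D_k}$ without error from $Y_p$ and $Z_k$.

\subsection{Optimization Problem}
We study
\begin{equation}
R^*=\inf\{R_p: R_o\le R_p\},
\end{equation}
where the infimum is over all file sizes and all schemes. Since $Y_p$ can be padded, $R^*$ is also the infimum of $\max\{R_o,R_p\}$. By splitting the files, any convex combination of achievable pairs $(R_o,R_p)$ can be approached.

The schemes of \cite{source} place a fraction $y_t$ of every file uncoded, divided evenly among the sets of size $t$, and use the delivery of \cite{man}. With $b_t=\frac{K-t}{t+1}$, this gives
\[
R_o=N\sum_{t=1}^Kc_ty_t,\qquad R_p=\sum_{t=0}^Kb_ty_t,\qquad \sum_{t=0}^Ky_t=1 .
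\]
Let $R_u\ge R^*$ be the optimum in this class. Let $t^*$ be the smallest maximizer in
\begin{equation}
\mu^*=\max_{t\in\cK}\frac{K-b_t}{t^\alpha}=\max_{t\in\cK}\frac{(K+1)t^{1-\alpha}}{t+1},
\end{equation}
and put $\gamma_t=b_t/(Nt^\alpha)$. By \cite[Theorem 1]{source}, $R_u$ is attained with $R_o=R_p$, using only the following types.
\begin{itemize}
\item Types $0$ and $t^*$, if $\rho>\gamma_{t^*}$. We call this the \emph{cost limited regime}. It contains the range $\rho>\gamma_1$ that has this name in \cite{source}.
\item Types $a$ and $a+1$, if $\gamma_{a+1}<\rho\le\gamma_a$ with $t^*\le a<K$. We call this the \emph{architecture limited regime}.
\end{itemize}

\section{Main Result}

Let $p_{t,k}$ be the fraction of the $t$-subsets of $\cK$ that meet $[k]$, and let $G_{t,g}$ denote its tail sums:
\begin{equation}
p_{t,k}=1-\binom{K-k}{t}\Big/\binom Kt,\qquad G_{t,g}=\sum_{k=g}^Kp_{t,k}.
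\end{equation}
Note that $G_{t,1}=K-b_t\le\mu^*t^\alpha$.

\begin{theorem}\label{thm}
Let $N\ge K\ge2$, $\alpha\in[0,1]$ and $\rho>0$, and define
\begin{equation}\label{eq:Nstar}
N^*=\max_{t\in\cK,\ 2\le g\le K}\ \frac{(g-1)\,\mu^*t^\alpha}{\mu^*t^\alpha-G_{t,g}} .
\end{equation}
For worst case demands and unlimited memory, the optimum $R^*$ over all schemes satisfies the following.
\begin{enumerate}
\item[(i)] If $\rho>\gamma_{t^*}$, then $R^*=R_u$ if and only if $N\ge N^*$. Here $R_u=\dfrac{\rho NK}{\rho N+\mu^*}$.
\item[(ii)] Let $\gamma_{a+1}<\rho\le\gamma_a$ with $t^*\le a<K$. If $N\ge N^*$ and $\alpha(a+2)(K-a)\le K+1$, then $R^*=R_u$.
\item[(iii)] If $N\ge N^*$ and $0<\alpha<\frac12$, then $R_u\le\Big(1+\dfrac{\alpha}{1-2\alpha}\,e^{1-1/\alpha}\Big)R^*$.
\item[(iv)] In all cases, $R_u\le\frac32R^*$.
\end{enumerate}
\end{theorem}

{\bf Proof:} Put $\beta=1/(\rho N)$, and represent a scheme by the point $(\beta R_o,R_p)$. Uncoded placement of type $0$ gives $(0,K)$, and that of type $t\ge1$ gives $(t^\alpha,b_t)$. Let $x\mapsto w_u-\mu_ux$ be the line through the points of the two types listed above. We call it the \emph{uncoded line}. It contains $(\beta R_u,R_u)$, so
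\begin{equation}\label{eq:Ru}
R_u=\frac{w_u}{1+\beta\mu_u}.
\end{equation}
We first prove lower bounds of the same form, then construct a scheme, and finally compare these with \eqref{eq:Ru} in each regime.

\subsection{A lower bound for all schemes}

For real $w\in(0,K]$, let $\omega_k=\min\{1,(w-k+1)^+\}$, so that $\sum_{k\in\cK}\omega_k=w$. Define
\begin{equation}
\Lambda_t(w)=\max_{g\in\cK}\frac{N}{N-g+1}\sum_{k=g}^K\omega_kp_{t,k},\qquad
\Lambda(w)=\max_{t\in\cK}\frac{\Lambda_t(w)}{t^\alpha}.
\end{equation}
The increments $\Delta_{t,k}=p_{t,k}-p_{t,k-1}=\binom{K-k}{t-1}/\binom Kt$ satisfy
\begin{equation}\label{eq:inc}
\Delta_{t,k+1}=\Big(1-\frac{t-1}{K-k}\Big)^+\Delta_{t,k},\qquad 1\le k<K.
\end{equation}
Hence $p_{t,k}$ is concave in $k$. The factor in \eqref{eq:inc} is nonincreasing in $t$. Therefore $p_{t,k}/\Delta_{t,k+1}=\sum_{i\le k}\Delta_{t,i}/\Delta_{t,k+1}$, which may be infinite, is nondecreasing in $t$. Equivalently,
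\begin{equation}\label{eq:mlr}
p_{t,k+1}/p_{t,k}\ \text{ is nonincreasing in }t .
\end{equation}

Fix any scheme. For a family $\cU$ of user sets and $0\le j\le N$, let $H_j(\cU)$ be the average of
\[
\tfrac1F H\big((V_{\varphi(S)})_{S\in\cU}\,\big|\,(W_n)_{n\in I}\big)
\]
over all permutations $\varphi$ of $\cK$ and all $j$-subsets $I$ of $[N]$. Write $H_j(\cU\,|\,\cU')=H_j(\cU\cup\cU')-H_j(\cU')$. These quantities obey Shannon's inequalities, are invariant under relabeling the users, and are nonincreasing in $j$.

The difference $H_{j-1}(\cU)-H_j(\cU)$ is the average information that the messages carry about one file, given $j-1$ others. It is nondecreasing in $j$ because the files are independent. Since $H_N(\cU)=0$, it follows that
\begin{equation}\label{eq:files}
H_{j-1}(\cU)-H_j(\cU)\le\frac{H_{j-1}(\cU)}{N-j+1}.
\end{equation}

Let $\cZ^t_A$ be the family of $t$-sets that meet $A\subseteq\cK$, and define $\cZ^{>t}_A$ and $\cZ^{\ge t}_A$ similarly. We measure the type $t$ content of $k$ caches by
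\[
\eta_t(k,j)=H_j\big(\cZ^t_{[k]}\,\big|\,\cZ^{>t}_{[k]}\big)\big/p_{t,k}.
\]
By the chain rule,
\begin{equation}\label{eq:chain}
H_j\big(\cZ^{\ge s}_{[k]}\big)=\sum_{t\ge s}p_{t,k}\,\eta_t(k,j).
\end{equation}

\begin{claim}\label{cl:han}
For all $t$, $j$ and $1\le k<K$, we have $\eta_t(k+1,j)\le\eta_t(k,j)$.
\end{claim}
\begin{IEEEproof}
We drop the index $t$ from $p$ and $\Delta$. Let $\mathcal E_i$ be the family of $t$-sets with least element $i$, and put
\[
\delta_i=H_j\big(\mathcal E_i\,\big|\,\cZ^t_{[i-1]}\cup\cZ^{>t}_{[k]}\big),\qquad
\delta'_i=H_j\big(\mathcal E_i\,\big|\,\cZ^t_{[i-1]}\cup\cZ^{>t}_{[k+1]}\big).
\]
Then $p_k\eta_t(k,j)=\sum_{i\le k}\delta_i$ and $p_{k+1}\eta_t(k+1,j)=\sum_{i\le k+1}\delta'_i$. We have $\delta'_i\le\delta_i$, and both vanish if $\Delta_i=0$.

Fix $i\le k$ with $\Delta_i>0$, and let $\mathcal C=\cZ^t_{[i-1]}\cup\cZ^{>t}_{[k]}$. For $l>i$, let $\mathcal E_{i,l}=\{S\in\mathcal E_i:l\in S\}$. There is a permutation of $\cK$ that fixes $[i-1]$, sends $i+1$ to $i$, sends $i$ to $l$, and maps $[k+1]$ onto a superset of $[k]$. Applying it to $\delta'_{i+1}$ and dropping some conditioning gives
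\[
\delta'_{i+1}\le H_j(\mathcal E_i\,|\,\mathcal E_{i,l}\cup\mathcal C)=\delta_i-H_j(\mathcal E_{i,l}\,|\,\mathcal C).
\]
Each member of $\mathcal E_i$ lies in exactly $t-1$ of the families $\mathcal E_{i,l}$. Shearer's inequality \cite{shearer} therefore gives $\sum_{l>i}H_j(\mathcal E_{i,l}\,|\,\mathcal C)\ge(t-1)\delta_i$. Averaging over the $K-i$ values of $l$ and using \eqref{eq:inc}, we obtain
\begin{equation}\label{eq:shift}
\delta'_{i+1}\le\frac{\Delta_{i+1}}{\Delta_i}\,\delta_i .
\end{equation}

Define two step functions on $(0,1]$. Let $f=\delta_i/\Delta_i$ on $I_i=(p_{i-1}/p_k,\,p_i/p_k]$ for $i\le k$, and let $f'=\delta'_i/\Delta_i$ on $I'_i=(p_{i-1}/p_{k+1},\,p_i/p_{k+1}]$ for $i\le k+1$. Their integrals are $\eta_t(k,j)$ and $\eta_t(k+1,j)$. Concavity gives $p_{i+1}/p_i\ge p_{k+1}/p_k$ for $i\le k$, so $I_i\subseteq I'_i\cup I'_{i+1}$. By \eqref{eq:shift} and $\delta'_i\le\delta_i$, we have $f'\le f$ everywhere.
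\end{IEEEproof}

\begin{claim}\label{cl:conv}
Every scheme satisfies $R_p\ge w-\frac1N\sum_t\Lambda_t(w)\,m_t$ for all $w\in(0,K]$. Consequently,
\begin{equation}\label{eq:lower}
R^*\ge\frac{w}{1+\beta\Lambda(w)}.
\end{equation}
\end{claim}
\begin{IEEEproof}
We begin as in \cite[Lemma 2]{factor2}. If each user $k$ requests file $k$, decodability gives
\[
H(Y_p\,|\,Z_{[k-1]},W_{[k-1]})\ge H(W_k\,|\,Z_{[k]},W_{[k-1]})+H(Y_p\,|\,Z_{[k]},W_{[k]}).
\]
Sum over $k$, and average over all orderings of the users and of the files. This yields $R_p\ge\sum_k(1-u_k)$, where
\[
u_k=H_{k-1}\big(\cZ^{\ge1}_{[k]}\big)-H_k\big(\cZ^{\ge1}_{[k]}\big)\le1 .
\]
Hence $R_p\ge w-\sum_k\omega_ku_k$.

Define nonnegative multipliers by $\lambda_{t,K+1}=0$ and
\[
\lambda_{t,k}=\lambda_{t,k+1}+\frac{\zeta_{t,k}\,p_{t,k}}{N-k+1},\qquad
\zeta_{t,k}=\Big(\omega_k-\frac{\lambda_{t,k+1}}{p_{t,k}}\Big)^+ .
\]
The map $x\mapsto x+(\omega_k-x)^+/(N-k+1)$ is nondecreasing. By \eqref{eq:mlr} and downward induction on $k$, the ratio $\lambda_{t,k+1}/p_{t,k}$ is therefore nonincreasing in $t$. Thus $\zeta_{t,k}$ is nondecreasing in $t$.

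Fix $k$, and put $x_t=\eta_t(k,k-1)$ and $x'_t=\eta_t(k,k)\le x_t$. Apply \eqref{eq:files} with $j=k$ to each family $\cZ^{\ge s}_{[k]}$. Add these inequalities with the nonnegative weights $\zeta_{s,k}-\zeta_{s-1,k}$, where $\zeta_{0,k}=0$. By \eqref{eq:chain}, the result is
\[
\sum_t\zeta_{t,k}p_{t,k}(x_t-x'_t)\le\frac1{N-k+1}\sum_t\zeta_{t,k}p_{t,k}x_t .
\]
Since $u_k=\sum_tp_{t,k}(x_t-x'_t)$, we get
\begin{align*}
\omega_ku_k+\sum_t\lambda_{t,k+1}x'_t
&=\sum_t\lambda_{t,k+1}x_t+\sum_t(\omega_kp_{t,k}-\lambda_{t,k+1})(x_t-x'_t)\\
&\le\sum_t\lambda_{t,k}\,\eta_t(k,k-1).
\end{align*}
Claim~\ref{cl:han} gives $x'_t\ge\eta_t(k+1,k)$ for $k<K$, so these inequalities telescope to
\[
\sum_k\omega_ku_k\le\sum_t\lambda_{t,1}\eta_t(1,0)\le\sum_t\lambda_{t,1}m_t .
\]
The last step holds because a random user receives a given message of type $t$ with probability $p_{t,1}$.

It remains to evaluate $\lambda_{t,1}$. Let $k$ decrease from $\lceil w\rceil$. As long as $\zeta_{t,k}$ stays positive, the recursion gives $\lambda_{t,k}=\sum_{l\ge k}\omega_lp_{t,l}/(N-k+1)$. Once $\zeta_{t,k}$ vanishes, it stays zero, because $\omega_k=1$ for $k<\lceil w\rceil$ and $p_{t,k-1}\le p_{t,k}$. Hence $\lambda_{t,1}\le\Lambda_t(w)/N$, which proves the first statement. It implies $R_p\ge w-\beta\Lambda(w)R_o$, and \eqref{eq:lower} follows from $R_o\le R_p$.
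\end{IEEEproof}

\subsection{A matching scheme for small placements}

The coefficients in Claim~\ref{cl:conv} cannot be improved at $w=K$. To show this, we arrange the library in long tables with one column per file. A placement message only points to a row that happens to be a codeword of a fixed code. Such a row can be delivered with fewer symbols. The difficulty is to obtain this saving although some users do not know which row it is.

\begin{claim}\label{cl:ach}
For all $t,g\in\cK$ and $\epsilon>0$, there is a scheme that places only messages of type $t$, with $m_t>0$ and
\[
R_p\le K-\Big(\frac{G_{t,g}}{N-g+1}-\epsilon\Big)m_t .
\]
\end{claim}
\begin{IEEEproof}
We use the following standard covering fact twice. Suppose that a random object suits each member of a finite set $\Omega$ with probability at least $p$. Then some fixed list of $\lceil(1+\ln|\Omega|)/p\rceil$ objects contains a suitable one for every member. This follows from independent sampling and the union bound.

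Let $\cS$ be the family of $t$-subsets of $\cK$, and let $T=|\cS|$. Let $M\ge2$ be a power of two, and let $q=M^r\ge N$.

\emph{Step 1: labels, hints and lists.} A \emph{label} is an array $\pi$ with rows $\pi^g,\dots,\pi^K\in\{0,\dots,M-1\}^r$. Let $v=(v_S)_{S\in\cS}$ be a stack of labels. For each $k\in\{g,\dots,K\}$, fix an integer Vandermonde matrix with $\binom{K-k}t$ rows and nodes $1,\dots,T$. Applying it to the rows $(v_S^k)_{S\in\cS}$ produces $\binom{K-k}t$ \emph{check rows} in $\mathbb Z^r$.

The \emph{composition} of an array is the multiset of its $r$ columns. The \emph{hint} $h(v)$ consists of all the check rows and the composition of $v$. The set $\mathcal H$ of possible hints satisfies
\begin{equation}\label{eq:hints}
\log|\mathcal H|\le r\log(CM)\sum_{k=g}^K\binom{K-k}t+M^{KT}\log(r+1),
\end{equation}
where $C$ depends only on $K$.

For user $i$, let $U_i$ be the stack of all check rows and of the labels $v_{S'}$ with $i\in S'$. For $S\in\cS$, let the \emph{list} $\mathcal L_{i,S}$ consist of the labels $\pi$ for which the stacks $(\pi,U_i)$ and $(v_S,U_i)$ have the same composition. Put $J_S(\pi)=\{i:\pi\in\mathcal L_{i,S}\}$. The lists have three properties.
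\begin{enumerate}
\item[(a)] $\mathcal L_{i,S}$ contains $v_S$, and is determined by $h(v)$ and $(v_{S'}:i\in S')$.
\item[(b)] For uniform $\pi$, the law of $J_S(\pi)$ depends only on $S$ and $h(v)$.
\item[(c)] For uniform $\pi$ and any $J\subseteq\cK$, we have $\Pr[J_S(\pi)\supseteq J]\le q^{-(|J|-g+1)^+}$.
\end{enumerate}
Property (a) holds because each column of $(v_S,U_i)$ is a fixed function of the same column of $v$. Property (b) holds because two stacks with the same composition differ by a column permutation, and this permutation carries the lists of one to those of the other.

For (c), let $J\subseteq J_S(\pi)$ and $g\le k\le|J|$. At most $\binom{K-k}t$ members of $\cS$ miss $J$, so the Vandermonde equations can be solved for their $k$th rows. Hence $v_S^k$ is a real linear combination of rows of the arrays $U_i$, $i\in J$. By equality of compositions, $\pi^k$ and $v_S^k$ have the same inner product with each of these rows, and they have the same norm. Thus $\langle\pi^k,v_S^k\rangle=\|v_S^k\|^2=\|\pi^k\|^2$, which forces $\pi^k=v_S^k$. This fixes $(|J|-g+1)^+$ rows of $\pi$ and proves (c).

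\emph{Step 2: placement.} Fix a Reed--Solomon code of length $N$ and dimension $g-1$ over $\mathbb F_q$ (the zero code if $g=1$). Let $L=2^Kq^{N-g+1}$. Divide the library into $B$ blocks. A block has one table in $\mathbb F_q^{L\times N}$ for each $S\in\cS$, and column $n$ of every table belongs to file $n$. Thus $F=BTL\log q$.

Call a block \emph{good} if each of its tables has a row that is a codeword. A uniform block is good with probability at least $1-2^Ke^{-2^K}\ge\frac12$. By the covering fact, there is a fixed list of $O(B2^B)$ masks such that, for every library, adding one of them makes all blocks good. The SP adds such a mask. It will announce the index of the mask during delivery, using $B+O(\log B)$ bits, so it suffices to deliver the masked files.

For each block and each $S\in\cS$, the SP sends the users in $S$ the index $z_S\in[L]$ of the first codeword row of table $S$. Hence $m_tF=BT\log L$.

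\emph{Step 3: delivery.} Suppose that the requests are distinct, and consider one good block. A \emph{description} consists of a hint $h\in\mathcal H$ and one \emph{cell} for each row of each table. A cell is either \emph{plain}, holding a vector $e\in\mathbb F_q^K$, or \emph{labeled}, holding a label $\pi$, a codeword $\xi$ and a vector $e\in\mathbb F_q^K$.

User $i$ decodes a description as follows. For each $S\ni i$, it takes $v_S$ to be the label in cell $(S,z_S)$. From these labels and $h$ it computes all its lists by (a). If this is impossible, its output is arbitrary. At each cell of table $S$, it outputs $\xi_{D_i}$ if the cell is labeled with $\pi\in\mathcal L_{i,S}$, and it outputs $e_i$ otherwise.

Suppose that the lists come from a stack $v$ with hint $h$. Let $P_{S,h}$ be the joint law of the $K$ outputs at a uniformly random labeled cell of table $S$. It is well defined by (b). Any $g-1$ coordinates of a uniform codeword are independent and uniform. So (c) gives, for every $o\in\mathbb F_q^K$,
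\[
P_{S,h}(o)\le\sum_{J\subseteq\cK}q^{-(|J|-g+1)^+}\,q^{-\min\{|J|,\,g-1\}}\,q^{-(K-|J|)}=2^Kq^{-K}.
\]
Therefore $\bar P_{S,h}=(q^{-K}-2^{-K}P_{S,h})/(1-2^{-K})$ is a probability law.

Draw a random description by choosing $h$ uniformly and then choosing the cells independently. A cell of table $S$ is a uniform labeled cell with probability $2^{-K}$. Otherwise it is plain, with $e$ drawn from $\bar P_{S,h}$. This distribution does not depend on the library.

Consider the event that every cell $(S,z_S)$ is labeled, that its codeword equals row $z_S$ of table $S$, and that $h=h(v)$ for the stack $v$ of labels in these cells. The kind of a cell and the contents of a labeled cell are drawn independently of $h$, so this event has probability $(2^{-K}q^{1-g})^T/|\mathcal H|$. On this event, all users compute the lists of $v$, and by (a) they decode the rows $z_S$ correctly. Given $h$ and these $T$ cells, the other cells are independent, and by the choice of $\bar P_{S,h}$ each yields an exactly uniform output in $\mathbb F_q^K$. Thus all users decode the whole block with probability at least
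\[
p=\frac{(2^{-K}q^{1-g})^T\,q^{-KT(L-1)}}{|\mathcal H|}.
\]
Independent descriptions succeed on all $B$ blocks with probability at least $p^B$. By the covering fact, each request vector has a fixed list of $O(Bp^{-B})$ tuples of descriptions that serves every library with good blocks. The SP broadcasts the index of a successful tuple.

\emph{Step 4: rates.} Including the mask index, the broadcast has $KF-B\Gamma$ bits, where
\[
\Gamma=T(K-g+1)\log q-\log|\mathcal H|-TK-1-O\big(\tfrac{\log B}B\big).
\]
If two requests coincide, the SP sends at most $K-1$ files uncoded. This is no longer, since $B\Gamma\le F$. Thus $(K-R_p)/m_t=\Gamma/(T\log L)$. Choose $M$, then $r$, then $B$ large. By \eqref{eq:hints}, $\Gamma/\log q$ exceeds any prescribed number below
\[
T(K-g+1)-\sum_{k=g}^K\binom{K-k}t=TG_{t,g},
\]
while $\log L/\log q$ tends to $N-g+1$.
\end{IEEEproof}

\subsection{Cost limited regime}

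Here $w_u=K$ and $\mu_u=\mu^*$, and all the points $(t^\alpha,b_t)$ lie on or above the uncoded line by the definition of $\mu^*$. Rearranging \eqref{eq:Nstar} shows that $N\ge N^*$ is equivalent to
\begin{equation}\label{eq:crit}
\frac{N\,G_{t,g}}{N-g+1}\le\mu^*t^\alpha\qquad\text{for all }t,g\in\cK .
\end{equation}
If \eqref{eq:crit} holds, then $\Lambda(K)=\mu^*$, and \eqref{eq:lower} gives $R^*\ge R_u$.

If \eqref{eq:crit} fails for some $(t,g)$, Claim~\ref{cl:ach} provides a point strictly below the uncoded line. Since $\rho>\gamma_{t^*}$, type $0$ alone has $R_o<R_p$ and type $t^*$ alone has $R_o>R_p$. We can therefore give the new scheme a small share of each file, and divide the rest between types $0$ and $t^*$ so that $R_o=R_p$ overall. The mixture lies strictly below the line, so $R_p<K-\beta\mu^*R_p$. By \eqref{eq:Ru}, this means $R_p<R_u$. Part (i) follows.

\subsection{Architecture limited regime}

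Here $t^*\le a<K$, which forces $\alpha>0$. Throughout this subsection, put $w=w_u$ and $\theta=(K+1)/(w+1)$. Since $(1+1/a)^\alpha\le1+\alpha/a$,
\begin{equation}\label{eq:w}
w=b_a+\frac{b_a-b_{a+1}}{(1+1/a)^\alpha-1}\ge\frac{K-a}{a+1}+\frac{a(K+1)}{\alpha(a+1)(a+2)}\ge1 .
\end{equation}
The sequence $t^{1-\alpha}/(t+1)$ is unimodal, so $(K-b_a)/a^\alpha\ge(K-b_{a+1})/(a+1)^\alpha$. This gives $w\le K$, and hence $\theta\ge1$. Wherever $b_t<w$, the function
\begin{equation}\label{eq:hyp}
\frac{(w+1)t}{w-b_t}=t+\theta+\frac{\theta(\theta-1)}{t+1-\theta}
\end{equation}
is convex in $t$. It equals the concave function $(w+1)t^{1-\alpha}/\mu_u$ at $a$ and $a+1$, so it is at least that function at the other integers. Thus all types again lie on or above the uncoded line:
\begin{equation}\label{eq:above}
w-b_t\le\mu_ut^\alpha\qquad\text{for all }t\in\cK .
\end{equation}
Let $A_t=\sum_k\omega_kp_{t,k}$. We bound $\Lambda(w)$ through the following two claims.

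\begin{claim}\label{cl:g1}
If $N\ge N^*$, then $\Lambda(w)=\max_{t\in\cK}A_t/t^\alpha$.
\end{claim}
\begin{IEEEproof}
Taking $g=1$ shows that $\Lambda_t(w)\ge A_t$. Taking $(t,g)=(t^*,2)$ in \eqref{eq:Nstar} gives $N\ge K(K+1)/(t^*+1)$. For $t\ge t^*$, it follows that $Np_{t,1}\ge G_{t,1}\ge A_t$. Then for $g\le\lceil w\rceil$,
\[
\sum_{k\ge g}\omega_kp_{t,k}\le A_t-(g-1)p_{t,1}\le\frac{N-g+1}NA_t ,
\]
and the sum is zero for larger $g$. Hence $\Lambda_t(w)=A_t$.

For $t<t^*$, we have
\[
\frac{\sum_{k\ge g}\omega_kp_{t,k}}{G_{t,g}}\le\frac{A_t}{G_{t,1}}\le\frac{A_{t^*}}{G_{t^*,1}}.
\]
Indeed, these are weighted averages of the nonincreasing sequence $\omega_k$, and the ratio of each weight sequence to the next is nondecreasing in $k$. For the second inequality, this is \eqref{eq:mlr}. Multiplying by \eqref{eq:crit} gives $\Lambda_t(w)/t^\alpha\le\mu^*A_{t^*}/G_{t^*,1}=A_{t^*}/(t^*)^\alpha$.
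\end{IEEEproof}

Summing binomial coefficients gives
\begin{equation}\label{eq:A}
A_t=w-b_t+\frac{K+1}{t+1}E_t ,
\end{equation}
where, for integer $w$,
\[
E_t=\binom{K-w}{t+1}\Big/\binom{K+1}{t+1}=\binom{K-t}{w+1}\Big/\binom{K+1}{w+1},
\]
and $E_t$ is linear in $w$ between integers. In particular, $E_t=0$ for $t\ge K-w$. We use \eqref{eq:A} to define $A_t$ for $t>K$ as well.

Let $s=\lfloor w\rfloor$. For $w<K$, consider $K+1$ numbers, of which $s+1$ are zero, one is $s+1-w$, and the rest are one. Their mean is $1-1/\theta$, and $E_t$ is the average product of $t+1$ of them. Maclaurin's inequality gives
\begin{equation}\label{eq:E}
E_t\le(1-1/\theta)^{t+1}\le e^{-(t+1)/\theta},
\end{equation}
which is trivial for $w=K$.

\begin{claim}\label{cl:shape}
The sequence $t/A_t$, $t\ge1$, is convex, and
\begin{equation}\label{eq:growth}
\frac{A_{t+1}}{A_t}\ge1+\frac{\theta}{t(t+1+\theta)}.
\end{equation}
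\end{claim}
\begin{IEEEproof}
We first prove convexity. If $w=K$, then $t/A_t$ is affine, so let $w<K$. For $t\ge-1$, put $Q_t=(w+1)(t+1)-(K+1)(1-E_t)$. Then $Q_{-1}=Q_0=0$, and $Q_t=(t+1)A_t$ for $t\ge1$. By Pascal's rule,
\[
d_t:=Q_{t+1}-2Q_t+Q_{t-1}=\binom{K-t-1}{s-1}\big(\kappa+\kappa'(K-s-t)\big),\qquad t\ge0,
\]
with constants $\kappa>0$ and $\kappa'\ge0$. Thus $d_t$ is positive and log-concave on $0\le t\le K-s$, and zero afterwards. Since $d_1>0$, the ratio $Q_t/t=\sum_{j\ge0}(1-j/t)^+d_j$ is strictly increasing.

Fix $n\ge2$. Let $\ell$ be the affine function that equals $t/A_t=t(t+1)/Q_t$ at $n$ and $n+1$. Then
\[
\ell(-1)=(n+1)(n+2)\Big(\frac n{Q_n}-\frac{n+1}{Q_{n+1}}\Big)>0,
\]
so $\ell$ is positive on $[-1,n+1]$. The sequence $f(t)=t(t+1)/\ell(t)-Q_t$ vanishes at $-1$, $0$, $n$ and $n+1$. Its second difference at $t\in\{0,\dots,n\}$ is
\[
\frac{2\ell(0)\ell(-1)}{\ell(t-1)\ell(t)\ell(t+1)}-d_t .
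\]
The first term is log-convex, so the integers where this difference is negative form an interval. If the interval is empty, $f$ is convex and hence nonnegative. Otherwise, call it $[i,j]$. Then $f$ is convex on $[-1,i]$ and on $[j,n+1]$, with two consecutive zeros in each, so it is nonnegative on both. It is concave on $[i,j]$, so it is nonnegative there too. In particular $f(n-1)\ge0$, that is, $(n-1)/A_{n-1}\ge\ell(n-1)$. This is convexity at $n$.

By \eqref{eq:hyp}, the convex sequence $(w+1)t/A_t-(t+\theta)$ tends to zero. It is therefore nonnegative and nonincreasing. Dividing it by $t+\theta$ shows that $t/(A_t(t+\theta))$ is nonincreasing, which is \eqref{eq:growth}.
\end{IEEEproof}

Under the hypothesis of (ii), \eqref{eq:w} gives $w\ge K-a$. Then $E_a=E_{a+1}=0$, so the convex sequence $t/A_t$ equals the concave sequence $t^{1-\alpha}/\mu_u$ at $a$ and $a+1$. Hence $A_t\le\mu_ut^\alpha$ for all $t$. Claim~\ref{cl:g1} gives $\Lambda(w)=\mu_u$, and \eqref{eq:lower} proves (ii).

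Part (iii) follows from (i) in the cost limited regime. In the present regime, let $t\in\cK$ maximize $A_t/t^\alpha$. If $t=K$, then $E_t=0$, and \eqref{eq:above} gives $\Lambda(w)\le\mu_u$. Otherwise $A_{t+1}/A_t\le(1+1/t)^\alpha\le1+\alpha/t$. By \eqref{eq:growth}, the number $z=(t+1)/\theta$ then satisfies $z\ge1/\alpha-1>1$. Using \eqref{eq:A}, \eqref{eq:E} and \eqref{eq:above},
\[
\Lambda(w)=\frac{w-b_t}{t^\alpha}\Big(1+\frac{E_t}{z-1}\Big)
\le\mu_u\Big(1+\frac{e^{-z}}{z-1}\Big)
\le\mu_u\Big(1+\frac{\alpha\,e^{1-1/\alpha}}{1-2\alpha}\Big).
\]
Comparing \eqref{eq:lower} with \eqref{eq:Ru} proves (iii).

\subsection{A gap for every library size}

Let $\tau\in(0,K)$ be the point at which the linear interpolation of $b_0,\dots,b_K$ equals $R_u$. In both regimes, the corresponding mixture of types $\lfloor\tau\rfloor$ and $\lceil\tau\rceil$ lies on or above the uncoded line. Its first coordinate is therefore at least $\beta R_u$. Thus $\beta R_u\le\tau$ if $\tau\le1$, and by concavity $\beta R_u\le\tau^\alpha$ if $\tau>1$. Also, for every $w\in(0,K]$,
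\begin{equation}\label{eq:triv}
\Lambda_t(w)\le\max_{g\in\cK}\frac{N(w-g+1)^+}{N-g+1}=w .
\end{equation}

If $\tau\le1$, then $R_u=K-\tau(K+1)/2$. Taking $w=K$ in \eqref{eq:lower} and \eqref{eq:triv} gives
\[
R_u/R^*\le R_u/K+\beta R_u\le1+\tau/2\le3/2 .
\]

Now let $\tau>1$. Take $w=2R_u<K$ and $\nu=w/\tau$. We show that
\begin{equation}\label{eq:lin}
\sum_{k\ge g}k\,\omega_k\le\nu(K-g+1)\qquad\text{for all }g\in\cK .
\end{equation}
Only $j=g-1<w$ needs checking. If $w\le1$, the inequality reads $w\le\nu K$, which holds. Let $w>1$. Since $2\sum_kk\,\omega_k\le w^2+w+\frac14$,
\begin{equation}\label{eq:left}
2\sum_{k\ge g}k\,\omega_k+2\nu j\le w^2+w+\tfrac14-j^2+2\nu j\le w^2+\nu^2+w+\tfrac14 .
\end{equation}
Write $\tau=n+f$ with $n=\lfloor\tau\rfloor\ge1$, and put $\kappa=f(1-f)/(n+1)$. Then $\kappa\le\min\{\frac18,1-\frac1\tau\}$. The definition of $\tau$ gives
\[
(w+2)(\tau+1)=2(K+1)\Big(1+\frac\kappa{n+2}\Big).
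\]
As $\tau+1\le n+2$, it follows that $2(K+1)\ge(w+2)(\tau+1-\kappa)$. Therefore
\[
2\nu K\ge w^2+2w+\nu w(1-\kappa)-2\kappa\nu\ge w^2+\nu^2+\tfrac74w .
\]
This exceeds the right side of \eqref{eq:left}, which proves \eqref{eq:lin}.

We have $p_{t,k}\le tk/K$ and $N/(N-g+1)\le K/(K-g+1)$, so \eqref{eq:lin} gives $\Lambda_t(w)\le t\nu$. Together with \eqref{eq:triv}, this yields $\Lambda_t(w)\le w\min\{1,t/\tau\}\le w(t/\tau)^\alpha$. By \eqref{eq:lower},
\[
\frac{R_u}{R^*}\le\frac{R_u}w+\frac{\beta R_u}{\tau^\alpha}\le\frac12+1 .
\]
This proves (iv) and completes the proof of Theorem~\ref{thm}.\hfill$\blacksquare$

\begin{corollary}
The threshold satisfies
\[
\frac{K(K+1)}{t^*+1}\le N^*\le\frac{K(K+1)}2 ,
\]
with equality on the left for fixed $\alpha>0$ and all large $K$. If $N\ge N^*$ and $\alpha\le4(K+1)/(K+2)^2$, then $R^*=R_u$ for every $\rho>0$.
\end{corollary}
\begin{IEEEproof}
Replacing $\mu^*t^\alpha$ by $G_{t,1}$ cannot decrease the $(t,g)$ term of \eqref{eq:Nstar}. This term is thus at most $G_{t,1}/p_{t,1}=K(K+1)/(t+1)$, with equality at $(t^*,2)$. For fixed $\alpha>0$ and large $K$, neither $t^*$ nor the ratios $G_{t,1}/(\mu^*t^\alpha)$ depend on $K$. These ratios are below one for $t<t^*$, so the corresponding terms are $O(K)$. The last statement follows from (i), (ii) and $(a+2)(K-a)\le(K+2)^2/4$.
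\end{IEEEproof}

Claims~\ref{cl:conv} and~\ref{cl:ach} bound $R_p$ in terms of the lengths $m_t$ alone. They therefore determine the best return on placement for any cost function.

\begin{corollary}
For all $N\ge K$ and any positive costs $c_1,\dots,c_K$, the supremum of $(K-R_p)/R_o$ over all schemes with $R_o>0$ equals
\[
\max_{t,g\in\cK}\frac{G_{t,g}}{(N-g+1)\,c_t}.
\]
\end{corollary}

When $t^*=K$, the solution of \cite{source} uses uncoded delivery for every $\rho$. Since $\gamma_K=0$, part (i) shows that this solution is optimal among all schemes exactly when $N\ge N^*$. For $N=K$ it is not optimal for any $\alpha>0$, because $\mu^*<K$ and so \eqref{eq:crit} fails at $(t,g)=(1,K)$.

\section{Numerical Results}

We return to the example of \cite{source}, with $K=5$ and $N=10$. For $t=1,\dots,5$, the values of $G_{t,1}$ are $3$, $4$, $4.5$, $4.8$ and $5$. The values of $\Lambda_t(K)$ are the same, except that $\Lambda_1(K)=28/9$. Hence $N\ge N^*$ exactly when $\alpha\le\log(9/7)\approx0.363$. For $K=5$, the inequality in (ii) holds for all $a$ when $\alpha\le\frac12$. The solution of \cite{source} is thus optimal for every $\rho$ if $\alpha\le\log(9/7)$. For larger $\alpha$, it is suboptimal throughout the cost limited regime. Table~\ref{tab} gives the boundary for other library sizes.

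\begin{table}[ht]
\centering
\caption{Largest $\alpha$ with $N\ge N^*$ for $K=5$, rounded down.}
\label{tab}
\begin{tabular}{c|ccccccc}
$N$ & 5 & 6 & 8 & 10 & 12 & 14 & $\ge15$\\\hline
$\alpha$ & 0 & 0.129 & 0.222 & 0.362 & 0.389 & 0.407 & 1
\end{tabular}
\end{table}

For any $K$, any $\rho$ and $N\ge N^*$, part (iii) bounds $R_u/R^*$ by $1.025$ at $\alpha=0.25$, by $1.007$ at $\alpha=0.2$, and by $1.00002$ at $\alpha=0.1$.

The scheme of Claim~\ref{cl:ach} places very little, so the improvement it guarantees is strict but may be tiny. For $N=K$, a simple linear scheme in the spirit of \cite{cfl,tc} gives a visible gain. Split each file into equal subfiles $W_{n,S}$ with $|S|=t$. Send each set $S$ the $t$ parity symbols of a systematic MDS code applied to $(W_{n,S})_{n\in[N]}$. During delivery, broadcast $K-t$ of these subfiles, including all those requested outside $S$. The users in $S$ recover the others from the parities, so $(R_o,R_p)=(\rho t^{1+\alpha},K-t)$. For $N=K=5$, $\alpha=0.1$ and $\rho=1$, mixing $t=2$ with $t=3$ gives $R^*<2.62$, whereas $R_u>2.70$. The lower bound \eqref{eq:lower} with $w=K$ is $2.5$.

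\section{Conclusion}

We compared the solution of \cite{source} with arbitrary caching schemes, for $N\ge K$ files, worst case demands and unlimited memory. In the cost limited regime, it is optimal exactly when $N\ge N^*$. For such libraries, it is also optimal on part of the architecture limited regime, and its loss is exponentially small in $1/\alpha$. The loss never exceeds a factor $3/2$. We have not determined $R^*$ exactly for $N<N^*$, or on the architecture limited intervals outside part (ii). At $\alpha=1$, these cases contain the open part of the classical memory-rate tradeoff with $N\ge K$, for which \cite[Theorem 4]{factor2} settles some further ranges.

\end{document}
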